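\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Rseq}{R^{\mathrm{seq}}}
\newcommand{\Rsca}{R^{\mathrm{sca}}}
\newcommand{\eps}{\varepsilon}

\title{Sequential versus Scattered Noisy Data for First-Kind Fredholm Integral
Equations and the Gain from Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two ways of sampling the right-hand side of a first-kind Fredholm
equation under Gaussian noise. Scattered points are fixed, possibly at random,
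before any value is seen. Sequential points may depend on the earlier values.
The criterion is the worst-case root-mean-square error over a convex symmetric
set of solutions. For an $L^2$ ball and a compact Hilbert error norm, sequential
sampling gains at most a constant factor, for every kernel and noise level. If
the exact data are bounded by a fixed multiple of the noise level, then in every
norm the accuracy of $n$ sequential measurements is matched, up to a constant
factor, by $n^{3/2}$ scattered ones on an $L^2$ ball and by $n^2$ scattered ones
on any convex symmetric set. With equal budgets the error then improves by at
most a factor $O(n^{1/4})$. None of the exponents $3/2$, $2$ and $1/4$ can be
lowered. A polynomial gain also occurs in a classical problem. For the Green's
function of the cube, an $L^2$ ball of sources, and the error of the potential
measured in $L^\infty(L^2)$, the optimal rate is $n^{-1/4}$ with scattered data
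and $n^{-2/7}$ with sequential data.
\end{abstract}

\section{Introduction}

A first-kind Fredholm integral equation
\begin{equation}\label{eq:fred}
 (Kx)(s)=\int_a^b k(s,t)\,x(t)\,dt=y(s)
\end{equation}
describes an instrument that sees the unknown $x$ only through weighted
averages. Inversion is unstable, so an error estimate requires prior information
on $x$ and a regularization method \cite{EHN}. Moreover, one usually knows only
finitely many noisy values
\begin{equation}\label{eq:data}
 w_i=(Kx)(s_i)+e_i,\qquad i=1,\dots,n.
\end{equation}
Continuing \cite{Wahba,CZZ}, Ling and Zhang \cite{LZ} analyze Tikhonov
regularization for such data. They assume that the range of $K$ lies in
$H^m(a,b)$ and that the points are quasi-uniform. Without a source condition,
they obtain a mean-square error $O(n^{-m/(2m+1)})$ in the weak norm
$\|x\|_{W^*}=\|(K^*K)^{1/4}x\|$, and exponential tails for sub-Gaussian noise.

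In these works the points are given in advance. An experimenter can often inspect
the values collected so far and then move the sensor. We ask how much this can
gain. A bounded gain would mean that the theory of scattered data already
describes the best possible use of $n$ measurements.

For deterministic methods with exact data and a convex symmetric set of
solutions, the gain is at most a factor of two. This goes back to Bakhvalov; see
\cite{Novak96}. Random noise changes the question, because it can serve as a
random number generator \cite{Plaskota}, and the fair comparison is with
randomized designs. For randomized methods with exact data, Heinrich
\cite{Heinrich24} discovered polynomial gains, and Krieg, Novak and Ullrich
\cite{KNU} bounded the gain when all linear functionals may be measured.

For noisy data, the known answers concern particular classes. Sequential sampling
does not improve the $L^2$ rate on H\"older balls, but it helps for piecewise
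constant functions, which do not form a convex set \cite{CWN}. For sparse vectors
and measurements of bounded Euclidean norm, the gain is at most logarithmic
\cite{ACD}. A polynomial gain for best-arm identification in linear bandits is
given in \cite{MXJ}. For convex classes of interactive problems, \cite{CFH}
places the sample complexity between the maximum and the product of a two-point
quantity and an entropy. The upper bound there uses a sequential method, so it
does not compare the two kinds of design. We are not aware of an earlier bound on
the gain for a general kernel, set and norm under random noise.

We use the following setting. Let $X$ be a separable real Banach space, and let
$S$ be a measurable space of sensor locations. For $s\in S$ let $k_s\in X^*$, and
put $(Kx)(s)=\langle k_s,x\rangle$. In \eqref{eq:fred}, $k_s=k(s,\cdot)$. The
solution lies in a convex set $\B=-\B\subset X$. The error is measured through a
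bounded operator $T$ from $X$ to a separable Banach space $E$. In \cite{LZ},
$X=E=L^2(a,b)$ and $T=(K^*K)^{1/4}$. Unless stated otherwise, the $e_i$ are
independent $N(0,\sigma^2)$ variables. All maps are assumed measurable.

A \emph{sequential method} has a random seed $\omega$, independent of the noise.
It chooses $s_i$ as a function of $(\omega,w_1,\dots,w_{i-1})$ and returns
$\hat u=\hat u(\omega,w)\in E$. Points may be repeated. The method is
\emph{scattered} if the points depend on $\omega$ alone. We write $\Rseq(n)$ and
$\Rsca(n)$ for the infimum of
\[
 \sup_{x\in\B}\big(\E\|\hat u-Tx\|^2\big)^{1/2}
\]
over the methods of each kind that use $n$ measurements. Clearly
$\Rseq(n)\le\Rsca(n)$. For $\sigma>0$ we also put
\[
 M=\sup_{x\in\B}\sup_{s\in S}|(Kx)(s)|,\qquad \kappa=(1+M^2/\sigma^2)^{1/2}.
\]
For a bounded set $\B\subset L^2(a,b)$, the range condition of \cite{LZ} gives
$M<\infty$. The letters $c$ and $C$ denote positive constants, which are absolute
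unless stated otherwise.

Our results are as follows.
\begin{itemize}
\item If $\B$ is a ball in a reflexive space of type 2, $E$ has cotype 2 and $T$
is compact, then $\Rsca(n)\le C\Rseq(n)$ for every kernel and every $\sigma\ge0$.
The constant depends only on the type and cotype constants
(Theorem~\ref{thm:type}). This covers the setting of \cite{LZ}.

\item If $\sigma>0$ and $M<\infty$, then for every convex symmetric $\B$, every
error norm and all $n,N\ge1$,
\[
 \Rsca(N)\le C\kappa\big(1+(n^2/N)^{1/4}\big)\,\Rseq(n).
\]
For a Hilbert ball, $(n^2/N)^{1/4}$ may be replaced by $(n^{3/2}/N)^{1/3}$. The
scattered method uses independent identically distributed points and has Gaussian
tails even for noise of bounded variance (Theorem~\ref{thm:main}).

\item The budgets $n^2$ and $n^{3/2}$, and the factor $n^{1/4}$ at equal budgets,
are optimal up to logarithms in the worst case over problems
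(Theorem~\ref{thm:sharp}). For the unit ball of $L^p$ and compact operators $T$
into $L^q$, with $1<p<\infty$ and $1\le q<\infty$, the gain is uniformly bounded
if and only if $q\le2\le p$ (Corollary~\ref{cor:pq}).

\item For the Green's function of $(0,1)^3$ and an $L^2$ ball of sources, the
optimal rates for the potential in $L^\infty(L^2)$ are $n^{-1/4}$ for scattered
data and $n^{-2/7}$ for sequential data (Theorem~\ref{thm:green}).
\end{itemize}

Several ingredients of the proofs are borrowed. Gaussian priors were used for
randomized lower bounds in \cite{Heinrich92}, and to prove near-optimality of
linear methods on a fixed design in \cite{JN}. Running an adaptive method on the
zero solution is Bakhvalov's idea. Our estimator in Section~\ref{sec:general} is
a tournament in the sense of Birg\'e \cite{Birge}, built from the truncated means
of Catoni \cite{Catoni}. The examples first estimate the sizes of blocks and then
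measure the large ones, as in \cite{Heinrich24,MXJ}.

Section~\ref{sec:var} describes the regularized solution and the information
carried by sequential data. Section~\ref{sec:type} treats spaces of type and
cotype 2, and Section~\ref{sec:general} treats general sets and norms.
Section~\ref{sec:ex} contains the examples and a discussion of what remains open.

\section{Variational characterization and information in sequential data}
\label{sec:var}

Let $Z$ be a centered Gaussian vector in $X$, independent of the noise and the
seed. Denote its law by $\gamma$ and its Cameron--Martin norm by
$\|\cdot\|_\gamma$, and put $Qk=\E[\langle k,Z\rangle Z]$. For
$\bs=(s_1,\dots,s_n)$ let $K_\bs x=((Kx)(s_i))_{i\le n}$ and
\[
 A_{\gamma,\bs}\,w=\sum_{i=1}^n(\Gamma^+w)_i\,Qk_{s_i},\qquad
 \Gamma_{ij}=\langle k_{s_i},Qk_{s_j}\rangle+\sigma^2\delta_{ij},
\]
where $\Gamma^+$ is the pseudoinverse. We call $w\mapsto TA_{\gamma,\bs}w$ a
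\emph{Tikhonov method}, and we put $Y_\bs=Z-A_{\gamma,\bs}(K_\bs Z+e)$. The next
lemma is classical.

\begin{lemma}\label{lem:gauss}
(i) If $\sigma>0$, then $A_{\gamma,\bs}w$ is the unique minimizer of
\[
 \frac1n\sum_{i=1}^n\big((Kx)(s_i)-w_i\big)^2+\frac{\sigma^2}{n}\|x\|_\gamma^2 .
\]
(ii) Let $\sigma\ge0$, and apply a sequential method to $x=Z$. Given
$(\omega,w)$, the vector $Z-A_{\gamma,\bs}w$ has the law of $Y_\bs$, where $\bs$
is the design that was actually used.
\end{lemma}

\begin{proof}
In the Cameron--Martin space, $Qk_s$ represents the functional $k_s$. The Euler
equation of the strictly convex functional in (i) is therefore
$\sigma^2x=\sum_i(w_i-(Kx)(s_i))Qk_{s_i}$, and $A_{\gamma,\bs}w$ solves it.

For a fixed design, (ii) is the formula for Gaussian conditioning. In general we
use induction. Given $(\omega,w_1,\dots,w_i)$, the point $s_{i+1}$ is a constant.
Hence conditioning on $w_{i+1}$ is the same update as for a fixed design.
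\end{proof}

The following lemma will be used with $V$ equal to the seed, or to the seed
together with some side information.

\begin{lemma}\label{lem:info}
Let $\sigma>0$. Let $\xi$, $V$ and the noise be independent, where $\xi$ takes
finitely many values and $V$ determines $\omega$. Apply a sequential method to
$x=x(\xi,V)$.

(i) For any functions $p_i$ of $(V,w_1,\dots,w_{i-1})$, the conditional mutual
information satisfies
\[
 I(\xi;w\mid V)\le\frac1{2\sigma^2}\sum_{i=1}^n\E\big((Kx)(s_i)-p_i\big)^2 .
\]

(ii) If $\xi$ is uniform on $\{\pm1\}^d$ and $I(\xi;w\mid V)\le d/4$, then every
$\hat\xi=\hat\xi(V,w)$ satisfies $\E|\hat\xi-\xi|_2^2\ge d/2$.
\end{lemma}

\begin{proof}
By the chain rule, the information equals
$\sum_iI(\xi;w_i\mid V,w_1,\dots,w_{i-1})$. The $i$th term is at most the mean
Kullback--Leibler divergence of $N((Kx)(s_i),\sigma^2)$ from $N(p_i,\sigma^2)$.
This proves (i).

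For (ii), let $m_j=\E[\xi_j\mid V,w]$. Pinsker's inequality and the independence
of the signs give
\[
 \sum_j\E m_j^2\le2\sum_jI(\xi_j;w\mid V)\le2I(\xi;w\mid V)\le d/2 .
\]
The least mean-square error is $d-\sum_j\E m_j^2$.
\end{proof}

\section{Mean-square analysis in spaces of type and cotype two}\label{sec:type}

\subsection{Preliminaries}

Let $\epsilon_j$ be independent random signs. A Banach space has \emph{type 2} if
$\E\|\sum_j\epsilon_jx_j\|^2\le C\sum_j\|x_j\|^2$ for all finite families
$(x_j)$, with a constant depending on the space. It has \emph{cotype 2} if the
reverse inequality holds with some constant. The space $L^p$ has type 2 for
$2\le p<\infty$ and cotype 2 for $1\le p\le2$.

\begin{lemma}[{\cite[Propositions 9.24 and 9.25]{LT}}]\label{lem:LT}
Let $X$ have type 2, let $E$ have cotype 2, and let $\zeta$ be a bounded symmetric
random vector in $X$. There is a centered Gaussian vector $G$ in $X$ with the same
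covariance as $\zeta$, and
\[
 \E\|G\|^2\le C_X\,\E\|\zeta\|^2,\qquad
 \E\|\Lambda\zeta\|^2\le C_E\,\E\|\Lambda G\|^2
\]
for every bounded operator $\Lambda:X\to E$. The constants $C_X$ and $C_E$ depend
only on the type and cotype constants.
\end{lemma}

\begin{lemma}\label{lem:PZ}
If $Y$ is a centered Gaussian vector in $E$ and $u\in E$, then
\[
 \PP\big(\|Y-u\|\ge\tfrac12(\E\|Y\|^2)^{1/2}\big)\ge1/32 .
\]
\end{lemma}

\begin{proof}
Hypercontractivity gives $\E\|Y\|^4\le9(\E\|Y\|^2)^2$. For $u=0$, the
Paley--Zygmund inequality therefore bounds the probability below by $1/16$. For
general $u$, note that $\|Y\|\le\max(\|Y-u\|,\|Y+u\|)$, and that the two norms on
the right have the same law.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:type}
Let $\B$ be a closed ball centered at the origin of a reflexive space $X$ of
type 2. Let $E$ have cotype 2, and let $T$ be compact. Then, for every kernel,
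every $\sigma\ge0$ and every $n$,
\[
 \Rsca(n)\le C\,\Rseq(n),
\]
where $C$ depends only on the type and cotype constants. For each $r>\Rseq(n)$,
the error bound $Cr$ is achieved by a random choice among finitely many Tikhonov
methods.
\end{theorem}

\begin{proof}
After rescaling the norm, $\B$ is the unit ball. For a Tikhonov method write
$A=A_{\gamma,\bs}$ and $\Lambda=T(I-AK_\bs)$. Its mean-square error at $x$ is
\[
 f_{\gamma,\bs}(x)=\E\|\Lambda x-TAe\|^2 .
\]
Since $\Lambda$ is compact, this function is continuous on the weakly compact set
$\B$. It is also even.

\textbf{Step 1}: a lower bound for sequential methods. Let $Z$ be centered
Gaussian with $\E\|Z\|^2\le1/64$, and put $b^2=\inf_\bs\E\|TY_\bs\|^2$. Apply any
sequential method to $Z$. By Lemmas~\ref{lem:gauss}(ii) and \ref{lem:PZ},
\[
 \PP(\|\hat u-TZ\|\ge b/2)\ge1/32 .
\]
Since $\PP(Z\notin\B)\le1/64$, with probability at least $1/64$ we have both
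$Z\in\B$ and $\|\hat u-TZ\|\ge b/2$. Hence $b\le16\Rseq(n)$.

\textbf{Step 2}: a good Tikhonov method for each prior. Let $\pi$ be a Borel
probability measure on $\B$. Let $\zeta$ have the symmetrization of $\pi$ as its
law, and take $G$ from Lemma~\ref{lem:LT}. Put $Z=G/(8C_X^{1/2})$, with law
$\gamma$. By Step 1 there is a design $\bs$ with $\E\|TY_\bs\|^2\le256r^2$.

Now $TY_\bs=\Lambda Z-TAe$, and the two terms are independent and centered. By
Jensen's inequality, each has second moment at most $256r^2$. Therefore
\begin{equation}\label{eq:prior}
 \int f_{\gamma,\bs}\,d\pi
 \le2\E\|\Lambda\zeta\|^2+2\E\|TAe\|^2
 \le512(64C_XC_E+1)r^2=:C_1r^2 .
\end{equation}

\textbf{Step 3}: separation. Suppose that the convex hull of the functions
$f_{\gamma,\bs}$ does not meet the open convex set
$\{f\in C(\B):\max f<2C_1r^2\}$. Then a nonzero measure separates the two sets.
This measure is positive, because the second set is stable under subtraction of
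nonnegative functions. After normalization it is a probability measure $\pi$ with
$\int f_{\gamma,\bs}\,d\pi\ge2C_1r^2$ for all $(\gamma,\bs)$, contrary to
\eqref{eq:prior}.

Thus some finite convex combination of the $f_{\gamma,\bs}$ is less than
$2C_1r^2$ on $\B$. It is the mean-square error of the scattered method that
selects $(\gamma,\bs)$ with the corresponding probabilities.
\end{proof}

When the singular values $s_j(K)$ decay no faster than the range condition
requires, it follows that no sequential method improves the rate of
\cite[Corollary 3.2]{LZ}.

\begin{cor}
Let the range of $K$ in \eqref{eq:fred} lie in $H^m(a,b)$ for an integer $m\ge1$,
and suppose that $\inf_j j^ms_j(K)>0$. Let $\B$ be the ball of radius $\rho$ in
$L^2(a,b)$, let $T=(K^*K)^{1/4}$, and let $0<\sigma\le\rho\sqrt n$. Then, with $c$
depending on $K$ and $m$,
\[
 \Rseq(n)^2\ge c\,(\sigma n^{-1/2})^{\frac{2m}{2m+1}}\rho^{\frac{2m+2}{2m+1}} .
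\]
\end{cor}

\begin{proof}
Let $\phi_j$ be the right singular functions. We have $s_j(K)\le Cj^{-m}$ by
\cite[Theorem 3.5]{LZ}. For a unit vector $x$ in the span of
$\phi_{d+1},\dots,\phi_{2d}$, the Gagliardo--Nirenberg inequality gives
\[
 \|Kx\|_\infty^2\le C\|Kx\|^{2-1/m}\|Kx\|_{H^m}^{1/m}\le Cd^{1-2m}.
\]
Hence $\sum_{d<j\le2d}(K\phi_j)(s)^2\le Cd^{1-2m}$ for every $s$.

Take $x=\rho d^{-1/2}\sum_{d<j\le2d}\xi_j\phi_j$ with random signs $\xi_j$. For a
scattered method, Lemma~\ref{lem:info}(i) with $p_i=0$ bounds the information by
$Cn\rho^2d^{-2m}/\sigma^2$. This is at most $d/4$ for a suitable integer
$d\asymp(n\rho^2/\sigma^2)^{1/(2m+1)}$. Lemma~\ref{lem:info}(ii) now gives
$\Rsca(n)^2\ge\rho^2s_{2d}(K)/2$, and Theorem~\ref{thm:type} completes the proof.
\end{proof}

\section{Analysis for general convex sets and norms}\label{sec:general}

In this section $\B$ is any convex symmetric set, $T$ is any bounded operator,
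$\sigma>0$ and $0<M<\infty$. We fix $r>\Rseq(n)$ and a sequential method with $n$
measurements whose error is at most $r$. Its existence yields a stability
estimate and an entropy bound, which are all that a scattered method needs.

\subsection{Preliminaries}

Run the fixed method on $x=0$, and define a probability measure on $S$ by
\[
 \mu(F)=\frac1n\sum_{i=1}^n\PP_0(s_i\in F).
\]
Let $(\cdot,\cdot)_\mu$ and $\|\cdot\|_\mu$ be the inner product and norm of
$L^2(\mu)$.

\begin{lemma}\label{lem:stab}
If $x\in\B$ and $\|Tx\|\ge6r$, then
$\displaystyle\|Kx\|_\mu\ge\frac{\sigma}{\sqrt n}\,\frac{\|Tx\|}{6r}$.
\end{lemma}

\begin{proof}
Since $tx\in\B$ for $0\le t\le1$, we may assume that $\|Tx\|=6r$. Let $\PP_x$ be
the law of $(\omega,w)$ when the solution is $x$. By Chebyshev's inequality, the
event $\{\|\hat u\|\ge3r\}$ has probability at most $1/9$ under $\PP_0$ and at
least $8/9$ under $\PP_x$. Pinsker's inequality and the chain rule give
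\[
 1\le2(7/9)^2\le\mathrm{KL}(\PP_0\|\PP_x)
 =\frac1{2\sigma^2}\sum_{i=1}^n\E_0(Kx)(s_i)^2
 =\frac{n}{2\sigma^2}\|Kx\|_\mu^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\lambda\ge1$, and let $x_1,\dots,x_P\in\B$ satisfy
$\|T(x_j-x_l)\|>6\kappa\lambda r$ for $j\ne l$. Then
\[
 \ln P\le1+n/\lambda^2 .
\]
If $\B$ is a ball in a Hilbert space, then also $\ln P\le2+2\sqrt n/\lambda$.
\end{lemma}

\begin{proof}
Put $\varrho=1/(\kappa\lambda)$, so that $\varrho\le1$ and
$\varrho M/\sigma\le1/\lambda$. Let $\xi$ be uniform on $\{1,\dots,P\}$, and apply
the method to $x=\varrho x_\xi\in\B$. The possible values of $Tx$ are more than
$6r$ apart. Hence the one nearest to $\hat u$ identifies $\xi$ with probability
at least $8/9$. By Fano's inequality,
\[
 \ln P\le\tfrac98\big(\ln2+I(\xi;w\mid\omega)\big).
\]
Lemma~\ref{lem:info}(i) with $p_i=0$ bounds the information by $n/(2\lambda^2)$.
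This proves the first claim.

For the second claim, rescale so that $\B$ is the unit ball. Then $\|k_s\|\le M$
and $\|x\|\le\varrho$. We take the predictions $p_i=(k_{s_i},z_i)$ of the
least-mean-squares iteration
\[
 z_1=0,\qquad z_{i+1}=z_i+\beta(w_i-p_i)k_{s_i},\qquad
 \beta^{-1}=M^2+\sqrt n\,M\sigma/\varrho .
\]
Put $u_i=(k_{s_i},x-z_i)$, so that $w_i-p_i=u_i+e_i$. Since $\beta M^2\le1$,
\begin{align*}
 \E\|x-z_{i+1}\|^2
 &\le\E\|x-z_i\|^2-2\beta\,\E u_i^2+\beta^2M^2(\E u_i^2+\sigma^2)\\
 &\le\E\|x-z_i\|^2-\beta\,\E u_i^2+\beta^2M^2\sigma^2 .
\end{align*}
Summation over $i$ gives
\[
 \sum_i\E u_i^2\le\varrho^2/\beta+n\beta M^2\sigma^2
 \le\varrho^2M^2+2\sqrt n\,M\sigma\varrho .
\]
By Lemma~\ref{lem:info}(i), $I(\xi;w\mid\omega)\le\frac12+\sqrt n/\lambda$.
\end{proof}

Now draw $s_1,\dots,s_N$ independently from $\mu$. For these scattered data we
assume only that the pairs $(s_i,e_i)$ are independent and that
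\begin{equation}\label{eq:var}
 \E[e_i\mid s_i]=0,\qquad \E[e_i^2\mid s_i]\le\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\mathcal C,\mathcal C'\subset\B$ be nonempty convex sets with
$\|K(x-x')\|_\mu\ge\Delta>0$ for all $x\in\mathcal C$ and $x'\in\mathcal C'$.
There is a test between $\mathcal C$ and $\mathcal C'$ whose error probability is
at most $\exp(-N\Delta^2/(8\kappa^2\sigma^2))$ at every point of either set.
\end{lemma}

\begin{proof}
Let $g$ be the element of least norm in the closure of
$K(\mathcal C-\mathcal C')$ in $L^2(\mu)$, normalized so that $\|g\|_\mu=1$. Then
there is $b\in\R$ with
\[
 (g,Kx)_\mu\ge b+\Delta/2\ \text{ on }\mathcal C,\qquad
 (g,Kx)_\mu\le b-\Delta/2\ \text{ on }\mathcal C' .
\]
The variables $\eta_i=g(s_i)w_i$ are independent, with mean $(g,Kx)_\mu$ and
second moment at most $M^2+\sigma^2=\kappa^2\sigma^2$.

The function $\psi(u)=\operatorname{sgn}(u)\ln(1+|u|+u^2/2)$ satisfies
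$e^{\pm\psi(u)}\le1\pm u+u^2/2$. Hence, for $\theta>0$,
\[
 \E e^{\pm\psi(\theta\eta_i)}
 \le\exp\big(\pm\theta(g,Kx)_\mu+\theta^2\kappa^2\sigma^2/2\big).
\]
Take $\theta=\Delta/(2\kappa^2\sigma^2)$, and accept $\mathcal C$ exactly when
$\sum_i\psi(\theta\eta_i)>N\theta b$. By Markov's inequality, both error
probabilities are at most
$\exp(-N\theta\Delta/2+N\theta^2\kappa^2\sigma^2/2)$, which is the stated bound.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\B$ be convex and symmetric, let $\sigma>0$ and $M<\infty$, and let
$n,N\ge1$. Put
\[
 \lambda=1+(n^2/N)^{1/4}.
\]
If $\B$ is a ball in a Hilbert space, one may take
$\lambda=1+(n^{3/2}/N)^{1/3}$ instead. Then
\begin{equation}\label{eq:main}
 \Rsca(N)\le C\kappa\lambda\,\Rseq(n).
\end{equation}
More precisely, for each $r>\Rseq(n)$ there is a method with $N$ independent
identically distributed points such that
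\begin{equation}\label{eq:tail}
 \PP\Big(\|\hat u-Tx\|>C\kappa r\big(\lambda+z\sqrt{n/N}\big)\Big)\le e^{-z^2}
\end{equation}
for all $x\in\B$, all $z\ge0$ and all noise satisfying \eqref{eq:var}.
\end{theorem}

\begin{proof}
If $M=0$, the data carry no information and $\hat u=0$ is optimal, so let $M>0$.
Put $\eps=6\kappa\lambda r$. Choose a maximal family $x_1,\dots,x_P\in\B$ whose
mutual distances $d_{jl}=\|T(x_j-x_l)\|$ exceed $\eps$. It is finite by
Lemma~\ref{lem:entropy}, and the convex sets
\[
 \mathcal C_j=\{x\in\B:\|T(x-x_j)\|\le\eps\}
\]
cover $\B$. These sets are small only in the error norm. Their images under $K$
may be large, which is why we test whole sets and not their centers.

Suppose that $d_{jl}\ge4\eps$, and let $x\in\mathcal C_j$ and
$x'\in\mathcal C_l$. By symmetry and convexity, $(x-x')/2\in\B$. Moreover,
\[
 \|T(x-x')/2\|\ge(d_{jl}-2\eps)/2\ge d_{jl}/4\ge6r .
\]
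Lemma~\ref{lem:stab} gives $\|K(x-x')\|_\mu\ge\sigma d_{jl}/(12r\sqrt n)$. By
Lemma~\ref{lem:test}, there is a test between $\mathcal C_j$ and $\mathcal C_l$
with error probability at most
\[
 \exp(-d_{jl}^2/v),\qquad v=1152\,\kappa^2r^2\,n/N .
\]

Perform one such test for each unordered pair with $d_{jl}\ge4\eps$. Let
$\delta_j$ be the largest $d_{jl}$ such that $j$ loses against $l$, with
$\delta_j=0$ if $j$ never loses. Choose $\hat\jmath$ to minimize $\delta_j$, and
return $\hat u=Tx_{\hat\jmath}$.

Let the solution $x$ lie in $\mathcal C_j$. If $d_{j\hat\jmath}\ge4\eps$, then one
of $j$ and $\hat\jmath$ loses against the other, so
$d_{j\hat\jmath}\le\max(\delta_j,\delta_{\hat\jmath})=\delta_j$. In every case,
\[
 \|\hat u-Tx\|\le5\eps+\delta_j .
\]
A union bound gives $\PP(\delta_j>t)\le Pe^{-t^2/v}$. Thus, with probability at
least $1-e^{-z^2}$,
\begin{equation}\label{eq:tour}
 \|\hat u-Tx\|\le30\kappa\lambda r+\sqrt{v\ln P}+z\sqrt v .
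\end{equation}

Both choices of $\lambda$ satisfy $n/N\le\lambda^2$. For the first choice,
$n^2/N\le\lambda^4$, and Lemma~\ref{lem:entropy} gives
\[
 \frac nN\ln P\le\frac nN+\frac{n^2}{N\lambda^2}\le2\lambda^2 .
\]
For the second choice, $n^{3/2}/N\le\lambda^3$, and the same lemma gives
\[
 \frac nN\ln P\le\frac{2n}N+\frac{2n^{3/2}}{N\lambda}\le4\lambda^2 .
\]
Hence $\sqrt{v\ln P}\le C\kappa\lambda r$, and \eqref{eq:tour} implies
\eqref{eq:tail}. Integrating the tail and letting $r\downarrow\Rseq(n)$ proves
\eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:three}
Under the assumptions of Theorem~\ref{thm:main},
\[
 \Rsca(n^2)\le C\kappa\,\Rseq(n),\qquad
 \Rsca(n)\le C\kappa\,n^{1/4}\,\Rseq(n).
\]
If $\B$ is a ball in a Hilbert space, then
$\Rsca(\lceil n^{3/2}\rceil)\le C\kappa\,\Rseq(n)$.
\end{cor}

\begin{rem}
Both noise classes of \cite{LZ} satisfy \eqref{eq:var} and contain the Gaussian
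law. Hence \eqref{eq:main} also holds when both errors are defined as worst cases
over either class.
\end{rem}

\section{Examples and discussions}\label{sec:ex}

Throughout this section $\sigma=1$.

\subsection{Optimality of the exponents}

The next lemma detects a large block of coordinates at a cost that does not
depend on the dimension of the block.

\begin{lemma}\label{lem:screen}
Let $v\in\R^d$, $0<\tau\le1$ and $D\ge4$. Suppose that $(a,v)$ can be measured for
every $a\in\{\pm1\}^d$. There is a randomized test with at most
$C\tau^{-2}\ln^2D$ measurements that has the following properties outside an
event of probability $D^{-5}$. If $|v|_2\ge\tau$, then the test flags $v$. If the
test flags $v$, then $|v|_1\ge\tau/8$ and $|v|_2\ge c\tau/\sqrt{\ln D}$.
\end{lemma}

\begin{proof}
Draw $\lceil C\ln D\rceil$ independent uniform sign vectors $a$. For each of them,
average $\lceil C'\tau^{-2}\ln D\rceil$ measurements. Flag $v$ if one of the
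averages has modulus at least $\tau/4$.

The Paley--Zygmund inequality gives $\PP(|(a,v)|\ge|v|_2/2)\ge3/16$. Together with
the Gaussian tail bound and Hoeffding's inequality, this shows that for suitable
constants the following hold outside an event of probability $D^{-5}$:
some $a$ has $|(a,v)|\ge|v|_2/2$; every average is within $\tau/8$ of $(a,v)$; and
every $a$ has $|(a,v)|\le C''|v|_2\sqrt{\ln D}$. Since also
$|(a,v)|\le|v|_1$, both claims follow.
\end{proof}

\begin{theorem}\label{thm:sharp}
(i) Let $D\ge4$ and $1\le J\le\sqrt D$ be integers. There is an equation
\eqref{eq:fred} on $(0,1)$, with $\B$ the unit ball of $L^1$, $M=1$ and $T$ of
finite rank, such that
\[
 \Rsca(N)\ge\tfrac13\quad\text{for }N\le D^2/4,\qquad
 \Rseq(n)\le3/J\quad\text{for }n\ge CJ^2D\ln^2D .
\]

(ii) Let $1<p<\infty$ and $1\le q<\infty$, with $p<2$ or $q>2$. Let $0<\eps<1$,
and let $D\ge4/\eps$ be an integer. There is an equation \eqref{eq:fred} on
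$(0,1)$, with $\B$ the unit ball of $L^p$, $M=1$ and $T:L^p\to L^q$ of finite
rank, such that
\[
 \Rsca(N)\ge\tfrac13\quad\text{for }N\le D^3/2,\qquad
 \Rseq(n)\le\eps\quad\text{for }n\ge C(\eps,p,q)D^2\ln^2D .
\]
\end{theorem}

\begin{proof}
In both parts we list finitely many sensors $k_s$. The kernel is obtained by
assigning one subinterval of $S=(0,1)$ to each of them.

\textbf{Part (i)}. Divide $(0,1)$ into $DJ2^D$ intervals, and let $v=Tx$ be the
vector of integrals of $x$ over these intervals, with the maximum norm. Then $v$
ranges over the unit ball of $\ell^1$. Arrange its entries in $DJ$ rows of length
$2^D$, and arrange the rows in $D$ groups of $J$. The sensors are the functionals
$(a,v)$, where $a$ has entries in $\{0,\pm1\}$ and is supported in at most $J$
rows. Thus $M=1$.

For the lower bound, let $v$ be the coordinate vector at a uniformly random
position $\xi$ of a uniformly random row. Let $V$ consist of the seed and the
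row. A point chosen in advance meets this row with probability at most $1/D$.
Lemma~\ref{lem:info}(i) gives
\[
 I(\xi;w\mid V)\le N/(2D)\le D/8 .
\]
By Fano's inequality, every guess of $\xi$ is wrong with probability at least
\[
 1-\frac{D/8+\ln2}{D\ln2}\ge\frac12 .
\]
So the error is at least $1/2$ with probability at least $1/2$, and
$\Rsca(N)\ge1/3$.

The sequential method has three stages. First apply Lemma~\ref{lem:screen} with
$\tau=1/J$ to each group. Next apply it to each row of the flagged groups. Since
$|v|_1\le1$, at most $8J$ sets are flagged at each stage, unless one of the tests
fails. If more are flagged, return zero. The number of tests is at most
$D+8J^2\le9D$.

In the third stage, split the flagged rows into at most eight batches of at most
$J$ rows. For each batch make $t=\lceil CJ^2D\rceil$ measurements, with
independent uniform sign vectors $a$ on the batch. Estimate $v_i$ by the average
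of the products $a_iw$, truncated to $[-1,1]$. Estimate the entries of the other
rows by zero.

The variable $a_iw-v_i$ is centered and sub-Gaussian with variance proxy
$|v|_2^2+1\le2$. Hence the error in one entry exceeds $1/J$ with probability at
most $2e^{-t/(4J^2)}$. For large $C$, the sum of these probabilities over the
$8J2^D$ entries is at most $D^{-5}$. If no test fails, all entries of the
unflagged rows are smaller than $1/J$ in modulus. Thus the error is at most $1/J$
outside an event of probability $10D^{-4}\le J^{-2}$, and it is always at most
$2$. The mean-square error is at most $5/J^2$, and the cost is at most
$CJ^2D\ln^2D$.

\textbf{Part (ii)}. Put $(p_0,q_0)=(p,2)$ if $p<2$, and $(p_0,q_0)=(2,q)$
otherwise. Then $p_0\le2\le q_0$ and $p_0<q_0$. For $v=(v_1,\dots,v_D)$ with
blocks $v_j\in\R^D$, define
\[
 \|v\|_{X_0}=\Big(\sum_j|v_j|_2^{p_0}\Big)^{1/p_0},\qquad
 \|v\|_{E_0}=\Big(\sum_j|v_j|_2^{q_0}\Big)^{1/q_0}.
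\]
For $1\le\nu<\infty$, independent Gaussian variables embed a Euclidean space
isometrically in $L^\nu(0,1)$. Using disjoint intervals, the same holds for an
$\ell^\nu$-sum of Euclidean spaces. Hence there are isometric embeddings
$\iota:X_0^*\to L^{p'}$, where $1/p+1/p'=1$, and $\iota':E_0\to L^q$. The adjoint
$\iota^*$ maps the unit ball of $L^p$ onto that of $X_0$.

Put $v=\iota^*x$ and $Tx=\iota'v$. The sensors are $(a,v_j)$, where $1\le j\le D$
and $a$ is either a coordinate vector or a sign vector divided by $\sqrt D$.
Again $M=1$.

For the lower bound, choose a block $j$ uniformly at random. Put
$v_j=\xi/\sqrt D$ with random signs $\xi$, and set the other blocks to zero. Each
point chosen in advance has $\E(Kx)(s_i)^2=D^{-2}$. With $V=(\omega,j)$, the
information is therefore at most $N/(2D^2)\le D/4$. By
Lemma~\ref{lem:info}(ii), every estimate with values in $\iota'E_0$ has
mean-square error at least $1/2$. Replacing an arbitrary estimate by a nearest
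point of $\iota'E_0$ at most doubles its error. Hence $\Rsca(N)\ge1/3$.

For the upper bound, define $\tau$ by $\tau^{1-p_0/q_0}=\eps/2$. Apply
Lemma~\ref{lem:screen} to each $v_j/\sqrt D$ with threshold $\tau/\sqrt D$. This
costs $C\tau^{-2}D^2\ln^2D$ measurements. Outside an event of probability
$D^{-4}$, at most $m_0=\lceil C\tau^{-2}\ln D\rceil$ blocks are flagged, and every
other block has $|v_j|_2<\tau$. The unflagged blocks then have total $E_0$-norm at
most $\tau^{1-p_0/q_0}=\eps/2$. If more than $m_0$ blocks are flagged, return
zero.

Estimate each coordinate of each flagged block by an average of
$\lceil16m_0D/\eps^2\rceil$ new measurements, and estimate the other blocks by
zero. The new noise contributes at most $\eps/4$ to the root-mean-square error,
since the $E_0$-norm is at most the Euclidean norm. The total error is at most
$\eps/2+D^{-2}+\eps/4\le\eps$. The second stage costs at most
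$C\eps^{-2}\tau^{-4}D^2\ln^2D$ measurements.
\end{proof}

In part (i), the ratio $\Rsca(N)/\Rseq(n)$ is at least $J/9$ when
$N=\lfloor D^2/4\rfloor$ and $n\asymp J^2D\ln^2D$. For these budgets,
$(n^2/N)^{1/4}\asymp J\ln D$. So \eqref{eq:main} is attained up to a logarithm for
all the values of $J$, which cover the range from $N\approx n$ to $N\approx n^2$.

\begin{cor}
None of the exponents $2$, $1/4$ and $3/2$ in Corollary~\ref{cor:three} can be
replaced by a smaller number, even for problems with $M=\sigma$.
\end{cor}

\begin{proof}
For the exponent $2$, use part (i) with an arbitrarily large fixed $J$ and let
$D\to\infty$. For $1/4$, take $J=\lfloor c\sqrt D/\ln D\rfloor$ and
$n=N=\lfloor D^2/4\rfloor$. The ratio is then at least $cn^{1/4}/\ln n$. For
$3/2$, use part (ii) with $p=2$, $q=4$ and an arbitrarily small fixed $\eps$, and
let $D\to\infty$.
\end{proof}

Theorems~\ref{thm:type} and \ref{thm:sharp}(ii) together give a dichotomy.

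\begin{cor}\label{cor:pq}
Let $1<p<\infty$ and $1\le q<\infty$, and let $\B$ be the unit ball of
$L^p(0,1)$. There is a constant $C(p,q)$ such that $\Rsca(n)\le C(p,q)\Rseq(n)$
for all kernels, noise levels, budgets $n$ and compact operators $T:L^p\to L^q$
if and only if $q\le2\le p$.
\end{cor}

\subsection{An inverse source problem and discussions}

The preceding examples change with the budget. We now give a single classical
equation for which the two rates differ. Let $\Omega=(0,1)^3$, and write its
points as $(t,z)$ with $t\in(0,1)$ and $z\in(0,1)^2$. Let $K$ be the integral
operator whose kernel is the Dirichlet Green's function. Thus $y=Kx$ solves
$-\Delta y=x$ with $y=0$ on $\partial\Omega$, and sine series show that
$|y|_{H^2}\le C\|x\|_{L^2}$.

\begin{theorem}\label{thm:green}
Let $\B$ be the unit ball of $L^2(\Omega)$, let $S=\overline\Omega$ and $T=K$, and
let $E=C([0,1];L^2((0,1)^2))$ with the norm $\max_t\|y(t,\cdot)\|_{L^2}$. Then
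\[
 \Rsca(n)\asymp n^{-1/4},\qquad \Rseq(n)\asymp n^{-2/7}.
\]
The sequential rate is achieved with two rounds of measurements.
\end{theorem}

\begin{proof}
\textbf{Step 1}: lower bounds. Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ with
$|\varphi|\le1$ and $\|\Delta\varphi\|_{L^2}\le1$. Divide $\Omega$ into cubes $F$
of side $h$, where $1/h$ is an integer. Let $\varphi_F$ be $\varphi$ rescaled to
$F$. Then $\|\Delta\varphi_F\|^2\le h^{-1}$ and $\|\varphi_F\|^2=ch^3$.

With random signs $\xi_F$, the function $y=h^2\sum_F\xi_F\varphi_F$ belongs to
$K\B$. For any sequential method, the information about the $h^{-3}$ signs is at
most $nh^4/2$. If $n\le h^{-7}/2$, Lemma~\ref{lem:info} shows that the mean-square
error in $L^2(\Omega)$ is at least $ch^4$. The norm of $E$ dominates that of
$L^2(\Omega)$, so $\Rseq(n)\ge cn^{-2/7}$.

Next choose one of the $1/h$ slabs $\{jh<t<(j+1)h\}$ uniformly at random, and put
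$y=h^{3/2}\sum_{F\subset\text{slab}}\xi_F\varphi_F\in K\B$. A point chosen in
advance lies in this slab with probability at most $h$. Given the slab and the
seed, the information about the $h^{-2}$ signs is therefore at most $nh^4/2$. If
$n\le h^{-6}/2$, the mean-square error in $L^2$ of the slab is at least $ch^4$.
The slab has width $h$, so the mean-square error in $E$ is at least $ch^3$. Hence
$\Rsca(n)\ge cn^{-1/4}$.

\textbf{Step 2}: a multilevel decomposition. Let $I_l$ be trilinear interpolation
on the grid of mesh size $h=2^{-l}$. Then $I_0y=0$ and
$y=\sum_{l\ge1}(I_l-I_{l-1})y$. At level $l$, let $c_j$ be the vector of values of
$(I_l-I_{l-1})y$ at the interior nodes of the slice $t=jh$. There are fewer than
$1/h$ slices, each with $d\le h^{-2}$ nodes. Put $b_j=h|c_j|_2$.

On a coarse cube $F$, the Bramble--Hilbert lemma gives
$\|y-I_{l-1}y\|_{L^\infty(F)}\le Ch^{1/2}|y|_{H^2(F)}$. Summing over the cubes, we
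obtain
\begin{equation}\label{eq:energy}
 \sum_jb_j^2\le C_0h^3 .
\end{equation}
By convexity, a trilinear function with nodal vectors $c_j$ and zero boundary
values has $E$-norm at most $\max_jh|c_j|_2$.

Each entry of $c_j$ is a combination of at most nine values of $y$, and the
squares of the coefficients sum to at most $2$. With nine new measurements, and
with artificial noise if needed, we observe this entry with an independent
$N(0,2)$ error.

To \emph{measure a slice to accuracy} $\eps_l\le1$ means to average
$\lceil\eps_l^{-2}\rceil$ such observations of each entry. This costs
$Ch^{-2}\eps_l^{-2}$ measurements. For $1/h$ standard Gaussian vectors $g_j$ in
$\R^d$, we have $\E\max_j|g_j|_2^2\le Ch^{-2}$. So the measured slices of level $l$
together contribute at most $C\eps_l$ to the root-mean-square error.

Let $\eps=2^{-6i}$ with an integer $i\ge1$. We discard the levels $l>4i$. By
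\eqref{eq:energy}, they contribute at most $C\eps$.

\textbf{Step 3}: the scattered upper bound. Measure every slice of each level
$l\le4i$ to accuracy $\eps_l=\eps2^{l-4i}$. The error is at most $C\eps$, and the
cost is at most $C\sum_{l\le4i}2^{3l}\eps_l^{-2}\le C\eps^{-4}$. Hence
$\Rsca(n)\le Cn^{-1/4}$.

\textbf{Step 4}: the sequential upper bound. Now put
$\eps_l=\eps2^{-|l-3i|/8}$. At the levels $l\le3i$, measure every slice to accuracy
$\eps_l$. This costs $C\sum_{l\le3i}2^{3l}\eps_l^{-2}\le C\eps^{-7/2}$.

At the levels $3i<l\le4i$, first screen the slices. Let $u=4\ln(1/\eps)$ and
$\nu=\lceil64hu/\eps_l^2\rceil$. Averaging $\nu$ observations of each entry gives
$\bar c_j=c_j+\sqrt{2/\nu}\,g_j$ with $g_j$ standard Gaussian. Put
\[
 \Theta_j=h^2\big(|\bar c_j|_2^2-2d/\nu\big).
\]
By the standard Gaussian and chi-square tail bounds, with probability at least
$1-4e^{-u}$,
\[
 |(c_j,g_j)|\le|c_j|_2\sqrt{2u},\qquad
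 \big||g_j|_2^2-d\big|\le2\sqrt{du}+2u .
\]
On this event,
\begin{equation}\label{eq:screen}
 |\Theta_j-b_j^2|\le4hb_j\sqrt{u/\nu}+\frac{8hu}{\nu}
 \le\frac{b_j^2}2+\frac{16hu}{\nu}
 \le\frac{b_j^2}2+\frac{\eps_l^2}4 .
\end{equation}
There are at most $2^{4i+1}$ slices in all. Hence \eqref{eq:screen} holds for all
of them outside an event of probability $\eps^2$.

Flag a slice if $\Theta_j\ge\eps_l^2$. Under \eqref{eq:screen}, an unflagged slice
has $b_j^2\le5\eps_l^2/2$ and a flagged slice has $b_j^2\ge\eps_l^2/2$. By
\eqref{eq:energy}, at most $2C_0h^3\eps_l^{-2}$ slices of level $l$ are then
flagged. If more are flagged, discard the level. In the second round, measure the
flagged slices to accuracy $\eps_l$, and estimate the others by zero.

Including the exceptional event, level $l$ contributes at most
$C\eps_l+Ch^{3/2}\eps$ to the root-mean-square error. The total error is therefore
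at most $C\eps$. The screening costs at most
\[
 C\sum_{3i<l\le4i}\big(u\,2^{2l}\eps_l^{-2}+2^{3l}\big)
 \le C\eps^{-27/8}\ln(1/\eps)\le C\eps^{-7/2},
\]
and the second round costs at most
\[
 C\sum_{l>3i}2^{-l}\eps_l^{-4}
 =C\eps^{-7/2}\sum_{l>3i}2^{-(l-3i)/2}\le C\eps^{-7/2}.
\]
Thus $\Rseq(n)\le Cn^{-2/7}$.
\end{proof}

For the same kernel and the same set $\B$, Theorem~\ref{thm:type} shows that the
gain is bounded in $L^2(\Omega)$ and in $W^*$. Whether it pays to move the sensor
thus depends on the norm in which the error is measured.

\begin{rem}
The methods in Theorems~\ref{thm:type} and \ref{thm:main} depend on $K$, $\B$, $T$
and $\sigma$, and we make no claim about their computational cost. The proof of
Theorem~\ref{thm:main} uses both the symmetry of $\B$ and the finiteness of
$M/\sigma$. We have not determined the optimal dependence on $\kappa$, or whether
the logarithms in Theorem~\ref{thm:sharp} can be removed. For Hilbert balls with
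equal budgets, Theorem~\ref{thm:main} bounds the gain by $C\kappa n^{1/6}$. We
have shown that the budget $n^{3/2}$ is optimal for such balls, but not that the
exponent $1/6$ is.
\end{rem}

\end{document}
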